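# Distribution-free covariance testing with asymptotically no loss of Gaussian power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation tests for two covariance matrices are exact when the groups are exchangeable. They can reject with probability tending to one when the groups share a covariance matrix but differ in higher moments. We show that this defect can be repaired for every statistic, in every dimension. Take any test on $n$ observations that keeps its level under normality conditionally on the pooled scatter matrix, as every permutation test does. We construct a randomized test that uses $o(n)$ additional observations and allows $o(n)$ covariates. It has finite-sample level $\alpha$ whenever the two error distributions coincide. It also has level $\alpha$ whenever they have equal covariances and satisfy a moment inequality for quadratic polynomials. Its power is within $o(1)$ of the original power at all Gaussian pairs for which the eigenvalues of $\Sigma_2^{-1}\Sigma_1$ are bounded away from zero and infinity, uniformly in the dimension and in the original test. The moment inequality cannot be replaced by sub-Gaussianity. The construction is explicit but not computationally practical, and we make no claim about power at non-Gaussian alternatives.

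## 1 Introduction

### 1.1 Covariance testing beyond exchangeability

Comparisons of gene expression networks between tumor types, or of imaging features between scanners, lead to the hypothesis $H_0:\Sigma_1=\Sigma_2$. Veitch, He and Park (2023) proposed rank-adaptive covariance testing (RACT) for this problem. It combines the Ky-Fan($k$) norms $T_k=\|\widehat\Sigma_1-\widehat\Sigma_2\|_{(k)}$ over $k$ and is calibrated by permutation.

Permutation guarantees the level when the observations are exchangeable, which is more than $H_0$ asserts. Two scanners may produce the same covariance and different tails. Moreover, covariates such as age and sex are usually regressed out first, and the residuals are not exchangeable.

The question is therefore how much power must be given up to obtain a valid test of $H_0$ itself. In fixed dimension, studentization answers it: asymptotically, none. In high dimension, a statistic such as that of RACT has no general Gaussian approximation to studentize. Indeed, the power of a spectral or combinatorial statistic might depend essentially on exchangeability or normality.

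### 1.2 Leveraging quadratic forms

For any matrix $M$, the quadratic form $x^\top Mx$ has the same mean in both groups under $H_0$. This remains true if $M$ is learned from other observations, so a cross-fitted average of such forms has mean zero for all distributions in $H_0$.

Our main observation is that, on Gaussian data, every exact test is asymptotically an average of this kind once it has been averaged over a slightly larger sample. This requires neither smoothness of the test nor a limiting distribution for its statistic.

### 1.3 Literature review

Box (1953) showed that normal-theory variance tests are sensitive to kurtosis. Hoeffding (1952) showed that permutation tests match the limiting power of several classical tests. Janssen (1997) and Chung and Romano (2013) obtained permutation tests that remain asymptotically valid when only a parameter is shared. Hallin and Paindaveine (2009) constructed covariance tests that are optimal under normality and valid for elliptical laws with different kurtoses. These results concern fixed dimension.

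The high-dimensional results we know of treat particular statistics. They include Frobenius statistics (Li and Chen, 2012; Dörnemann, 2025; Wang, 2026) and the maximum entry (Cai, Liu and Xia, 2013). For one sample, Hansen, Ploberger and Tong (2026) combine Gaussian optimality of a Frobenius test with a correction for non-Gaussian independent coordinates. Power envelopes against spiked alternatives have been derived under normality (Johnstone and Onatski, 2020).

We borrow several ideas. Removing covariates with contrasts common to several arrangements of the design follows Lei and Bickel (2021). The stability of averages over subsamples is studied by Soloff, Barber and Willett (2024), and we use the entropy proof of the level-one inequality (Impagliazzo, Moore and Russell, 2014). Testing a learned function on held-out data appears in Kübler et al. (2022).

### 1.4 Our contributions

Theorem 1 shows that the power function of any exact normal-theory test is reproduced, up to $o(1)$, by a distribution-free test with $o(n)$ more observations. The power statement covers Gaussian pairs with bounded relative eigenvalues. Validity for unequal distributions requires Condition 1 below. There is no restriction on the dimension, on the common background covariance, or on the rank or sparsity of the difference.

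Theorem 2 shows that any such Gaussian difference that an exact test detects consistently can be exhibited by one learned quadratic form. Propositions 1 and 3 show that a repair is needed, and that sub-Gaussian tails alone do not permit one.

Section 2 gives the construction, Section 3 the results, and Section 4 the limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and setup

Write $n=n_1+n_2$, $\Delta=\Sigma_1-\Sigma_2$ and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. A test is a Borel function with values in $[0,1]$.

The benchmark is a test $\varphi$ based on mean-zero data $X\in\mathbb R^{n_1\times p}$ and $Y\in\mathbb R^{n_2\times p}$, stacked as $Z\in\mathbb R^{n\times p}$. We call $\varphi$ **exact at level $\alpha$** if

$$\int_{O(n)}\varphi(OZ)\,dO\le\alpha\quad\text{for almost every }Z, \tag{1}$$

where $dO$ is Haar probability measure. This says that $\varphi$ has level $\alpha$ given $Z^\top Z$ under every Gaussian null.

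Every permutation test satisfies (1), since permutations form a subgroup of $O(n)$. By completeness of $Z^\top Z$, so does every test whose size is $\alpha$ at all Gaussian nulls. This covers unbiased tests and tests invariant under a common nonsingular linear transformation.

We set $\varphi=0$ on the exceptional set in (1) and average it over a sign change of the first row. Neither step changes its Gaussian power. Put

$$F(Z)=\varphi(Z)-\int_{O(n)}\varphi(OZ)\,dO .$$

Then $|F|\le1$, $\varphi\le\alpha+F$, and $F$ has mean zero on every $SO(n)$ orbit.

Our test works in a larger model. For a fixed $\varepsilon\in(0,1)$, it observes

$$X^{(s)}=A_s\Gamma_s+\mathcal E_s\in\mathbb R^{N_s\times p},\qquad N_s=n_s+\lceil\varepsilon n\rceil,\quad s=1,2. \tag{2}$$

Here $A_s$ is an arbitrary fixed design with $q\ge0$ columns, possibly including an intercept, and $\Gamma_s$ is unknown. The error rows are independent, with law $P_s$ in group $s$.

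### 2.2 Blocks and covariates

Let $m$ be a large integer, and set

$$b=\lfloor\varepsilon n/(8m)\rfloor,\qquad m_s=\lceil n_s/b\rceil,\qquad q'=q(m_1+m_2+12m).$$

Take $m_s+6m$ disjoint blocks of $b+q'$ rows from group $s$. Since $(m_s+6m)b\le n_s+7\varepsilon n/8$, this is possible when $n\ge C_0(q+1)$, for a constant $C_0$ depending on $(\varepsilon,m)$.

The block designs have $q'$ columns in total. Hence there is one $b\times(b+q')$ matrix $Q$, with orthonormal rows, that annihilates all of them. Multiply every block by $Q$. The resulting blocks do not depend on $\Gamma_s$ and are i.i.d. within each group. For Gaussian errors, their rows are i.i.d. $\mathcal N(0,\Sigma_s)$.

Let $Z_k$ consist of the first $m_s+k$ transformed blocks of each group $s$. We regard $\varphi$ and $F$ as functions of its first $n_1$ and $n_2$ rows. For a function of $Z_k$, define two averages:

- $\mathcal R_k$ averages over Haar orthogonal transformations of the rows within each group.
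- $\mathcal S_k$ averages over permutations of the blocks within each group.

The $l$th *pair* consists of block $m_1+l$ of group 1 and block $m_2+l$ of group 2, denoted $X_{[l]}$ and $Y_{[l]}$. Set

$$D_l=(X_{[l]}^\top X_{[l]}-Y_{[l]}^\top Y_{[l]})/b .$$

### 2.3 From a test to a quadratic form

Let $\partial_{ij}$ denote differentiation along $Z\mapsto\exp\{t(e_ie_j^\top-e_je_i^\top)\}Z$. Let $\mathsf P_t$ be the heat semigroup generated by $\sum_{i<j}\partial_{ij}^2$ on $SO(n)$, acting along orbits. Define an $n_1\times n_2$ matrix by

$$g_{ij}=\int_0^\infty\partial_{i,n_1+j}\mathsf P_tF\,dt. \tag{3}$$

For $m\le k\le3m$, write $Z_k=(X,Y)$, with rows $x_i$ and $y_j$. Let $O_s$ be the first $n_s$ rows of independent Haar orthogonal matrices of the corresponding sizes. Set

$$g_k(X,Y)=\mathrm E_O\big[O_1^\top g(O_1X,O_2Y)\,O_2\big],\qquad M_k=\operatorname{sym}\sum_{i,j}\nabla_{x_i}\nabla_{y_j}^\top(g_k)_{ij}, \tag{4}$$

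where $\operatorname{sym}A=(A+A^\top)/2$. Lemma 2 shows that these weak derivatives exist. We fix any finite Borel version of the $p\times p$ matrix $M_k$.

### 2.4 The robust test

For $2m\le k<3m$ and $3m<l\le5m$, let $W_{kl}=\langle M_k,D_l\rangle$. Let $c(w)$ be $w$ clipped to $[-m^{5/6},m^{5/6}]$. For a constant $\tau$ chosen in Lemma 6, define

$$I_k=\mathbf 1\Big\{\sum_{l=3m+1}^{4m}c(W_{kl})^2\le\tau m^2\Big\},\qquad J_k=\frac{I_k}{m}\sum_{l=4m+1}^{5m}c(W_{kl}),$$

$$J=\frac1m\sum_{k=2m}^{3m-1}\mathcal S_{5m}J_k,\qquad \bar F=\frac1m\sum_{k=2m}^{3m-1}\mathcal S_{5m}\mathcal R_{k+1}F .$$

Define $\bar\varphi$ in the same way as $\bar F$.

The cross-fitted statistic $J$ has mean close to zero under the null, and it is close to $\bar F$ on Gaussian data. We use the benchmark only when this agreement holds on nearly all subsamples. With $L=(\log m)/32$ and $\lambda(x)=\min\{1,(L^{-1}\log(1/x)-1)_+\}$, put

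$$B=\mathcal S_{6m}\min\{1,|J-\bar F|\},\qquad \psi_m=\lambda(B)\,\bar\varphi. \tag{5}$$

The factor $\lambda(B)$ checks one scalar identity. It does not attempt to verify normality.

## 3 Theoretical analysis

### 3.1 Null hypothesis $\Sigma_1=\Sigma_2$

**Condition 1.** Each $P_s$ has mean zero and finite sixth moments, and $\|f\|_{L^3(P_s)}\le\kappa\|f\|_{L^2(P_s)}$ for every polynomial $f$ of degree at most two.

This condition is invariant under linear maps. It holds with $\kappa$ independent of $p$ for log-concave laws (Carbery and Wright, 2001) and for linear images of i.i.d. coordinates having a fixed law with six moments. It also holds for mixtures of these with weights bounded below.

Let $\mathcal H_\kappa$ be the set of models (2) in which either

- $P_1=P_2$, with no further assumption, or
- $\Sigma_1=\Sigma_2$ and Condition 1 holds.

Ordinary permutation fails on $\mathcal H_\kappa$, even with equal group sizes.

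**Proposition 1.** *Let $n_1=n_2\to\infty$. There are dimensions $p_n$ and laws satisfying Condition 1 with $\kappa=3$ and $\Sigma_1=\Sigma_2=I$ under which the permutation test based on $T_1$ rejects with probability tending to one. The same holds for the minimum p-value version of RACT. Both tests use the full permutation distribution.*

**Proposition 2.** *There is a constant $C=C(\varepsilon,\kappa,\tau)$ such that, for $m\ge C$, $n\ge C_0(q+1)$, every $p$ and every exact level-$\alpha$ test $\varphi$,*

$$\sup_{\mathcal H_\kappa}\mathrm E\psi_m\le\alpha+C/\sqrt{\log m}.$$

### 3.2 Alternative hypotheses $\Sigma_1\ne\Sigma_2$

**Condition 2.** $P_s=\mathcal N(0,\Sigma_s)$ with $\Sigma_s\succ0$ and $\Lambda^{-1}\Sigma_2\preceq\Sigma_1\preceq\Lambda\Sigma_2$.

This is weaker than the bounded-spectrum assumption of Veitch, He and Park (2023). In particular, it allows shared components of arbitrarily large variance.

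**Theorem 1.** *Fix $\alpha,\varepsilon\in(0,1)$ and $\kappa,\Lambda\ge1$. There is a constant $C_*$, depending only on these four numbers, with the following property. If $n\ge C_*(q+1)$, then for every $p$, all designs $A_1,A_2$, and every exact level-$\alpha$ test $\varphi$ on $(n_1,n_2)$ observations, there is a test $\psi$ in model (2) such that*

$$\sup_{\mathcal H_\kappa}\mathrm E\psi\le\alpha$$

*and, for all $\Gamma_1,\Gamma_2$ and all pairs satisfying Condition 2,*

$$\big|\mathrm E_{\Sigma_1,\Sigma_2}\psi-\mathrm E_{\Sigma_1,\Sigma_2}\varphi\big|\le\varepsilon .$$

*The test $\psi$ is a constant multiple of (5).*

If $q=o(n)$, we may let $\varepsilon\to0$ and $\kappa,\Lambda\to\infty$ slowly enough that $n\ge C_*(q+1)$ continues to hold. This gives the statement in the abstract.

The comparison holds at each alternative separately, so it preserves any adaptivity of $\varphi$ within Condition 2. Taking $\varphi$ to be RACT retains its adaptation to the rank. Taking it to be a most powerful invariant test attains the invariant normal-theory power envelope for $(n_1,n_2)$ observations. Neither application requires knowing that power function.

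The matrices $M_k$ also yield an interpretable certificate of a difference. Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law.

**Theorem 2.** *Fix $\varepsilon$ and $\Lambda$. There is a constant $C$ such that, if $n\ge C(q+1)$, every exact test $\varphi$ of level $\alpha<1/2$ yields a symmetric matrix statistic $M$ in model (2) with the following property. At every pair satisfying Condition 2, writing $1-\beta$ for the power of $\varphi$,*

$$\mathbb P\{\langle M,\Delta\rangle<1/2\}\le4(\alpha+\beta)+C/z_\alpha^2,\qquad \mathrm E\operatorname{tr}\{(M\Sigma_s)^2\}\le Cn/z_\alpha^2 .$$

Suppose $\alpha,\beta\to0$. With probability tending to one, the score $x^\top Mx$ then has a mean difference of at least $1/2$ between the groups. On $\varepsilon n$ fresh observations per group, its standard error tends to zero.

Finally, an assumption on linear projections cannot replace Condition 1.

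**Proposition 3.** *Let $n_1=n_2\to\infty$ and $p=n^5$. A permutation test has power tending to one at $\Sigma_1=(1+n^{-2})I$, $\Sigma_2=I$ under normality. Consider any test that uses at most $2n$ observations per group and has level $\alpha$ for all equal-covariance laws satisfying $\mathrm Ee^{u^\top x}\le e^{u^\top\Sigma u}$ for all $u$. Its power at this alternative is at most $\alpha+2/n$.*

## 4 Discussion

Within Conditions 1 and 2, exact covariance tests gain asymptotically nothing from assuming normality or exchangeability under the null. The choice of a powerful statistic can therefore be separated from the question of its validity.

The result has four limitations.

1. The constant $C_*$ is very large, and (3)–(5) involve expensive averages. We have not run simulations.
2. The factor $\lambda(B)$ may suppress rejection at non-Gaussian alternatives. A small part of the level can be spent on another valid test to cover these, but we prove no optimality there.
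3. Condition 2 excludes rapidly diverging relative spikes, which are the relevant unstructured low-rank alternatives when $p\gg n$.
4. We do not know whether (1) can be weakened to an unconditional level bound.

## Appendix: Proofs of results in Section 3

Constants $C$ depend only on $(\varepsilon,\kappa,\Lambda,\tau)$. Those in Lemmas 1–4 do not depend on $\tau$. We take $m$ sufficiently large, and note that $n\ge m$. For $m\le k\le6m$, the number of rows $r_s=(m_s+k)b$ from group $s$ in $Z_k$ satisfies

$$r_s\le Cn,\qquad r_s-n_s\ge mb\ge n/C .$$

Sections A.1–A.3 assume Condition 2. Write $x_i=\Sigma_1^{1/2}\xi_i$ and $y_j=\Sigma_2^{1/2}\zeta_j$. For a Hilbert-valued function $f$ of these standard Gaussian variables, let $f_d$ be its Hermite component of degree $d$, and put

$$\|f\|_{2,a}^2=\sum_d(1+d)^a\|f_d\|_2^2 .$$

We measure $M_k$ in the norm $|M|=\|\Sigma_2^{1/2}M\Sigma_2^{1/2}\|_F$. This is within a factor $\Lambda$ of each $\|\Sigma_s^{1/2}M\Sigma_t^{1/2}\|_F$.

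The operator $\mathcal R_k$ is conditional expectation given the two scatter matrices, and it is an orthogonal projection for each norm $\|\cdot\|_{2,a}$. The scatter matrices are complete for the full Gaussian family. Therefore

$$\mathrm Ef=\mathrm Ef'\text{ for all }\Sigma_1,\Sigma_2\succ0\quad\Longrightarrow\quad\mathcal R_kf=\mathcal R_kf'\ \text{ a.e.} \tag{6}$$

### A.1 An exact test is a divergence

**Lemma 1.** *We have $\|g\|_F\le\gamma:=\pi/\sqrt{2(n-2)}$ everywhere. For all $\Sigma_1,\Sigma_2\succ0$,*

$$\mathrm EF=\big\langle\Sigma_1^{-1}\mathrm E[X^\top gY]\,\Sigma_2^{-1},\Delta\big\rangle. \tag{7}$$

*Proof.* In the metric making the $\partial_{ij}$ orthonormal, $SO(n)$ has Ricci curvature $\rho=(n-2)/2$. The reverse Poincaré inequality (Bakry, Gentil and Ledoux, 2014, Theorem 4.7.2) gives

$$|\nabla\mathsf P_tF|^2\le\frac{\rho}{e^{2\rho t}-1}\,\mathsf P_t(F^2).$$

Integrating the square root over $t$ yields $\|g\|_F\le\pi/(2\sqrt\rho)=\gamma$.

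Let $f$ be the Gaussian density of $Z$. Since $F$ has mean zero on each orbit,

$$\int Ff=\int_0^\infty\!\!\int\langle\nabla\mathsf P_tF,\nabla f\rangle\,dt$$

on each orbit. The identity then holds for Lebesgue measure, which is rotation invariant. Within-group derivatives of $f$ vanish, while

$$\partial_{i,n_1+j}f=f\cdot x_i^\top(\Sigma_2^{-1}-\Sigma_1^{-1})y_j=f\cdot x_i^\top\Sigma_1^{-1}\Delta\Sigma_2^{-1}y_j .$$

Substitution gives (7). ∎

### A.2 Extra observations smooth in every dimension

**Lemma 2.** *For $m\le k\le3m$, we have $\|g_k\|_F\le\gamma$ everywhere and $\|g_k\|_{2,4}\le C\gamma$.*

*Proof.* The first claim follows by convexity.

For the second, let $\phi$ be a matrix-valued function in the $d$th Hermite space. In $\mathrm E\langle g_k,\phi\rangle$ we may replace $\phi$, for each $O$, by $\mathrm E[\phi\mid O_1X,O_2Y]$. On components of degrees $(d_1,d_2)$ in the two groups, this conditional expectation acts on the row indices as $(O_1^\top O_1)^{\otimes d_1}\otimes(O_2^\top O_2)^{\otimes d_2}$. One of $d_1,d_2$ is at least $d/2$. By Cauchy–Schwarz, it suffices to prove

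$$\|\mathrm E\,\Pi^{\otimes d}\|\le C(1+d)^{-4}, \tag{8}$$

where $\Pi$ is a uniform projection of corank $h\ge r/C$ in $\mathbb R^r$ and $r$ is large.

Removing one dimension at a time bounds the left side by $\prod_{N=r-h+1}^r\mu_N$, where

$$\mu_N=\|\mathrm E(I-ww^\top)^{\otimes d}\|$$

and $w$ is uniform on the unit sphere of $\mathbb R^N$. We bound $\mu_N$ in two ways.

*Moderate degrees.* Let $\mathsf N_w=\sum_{a=1}^d(ww^\top)_a$, where the subscript indicates the tensor factor. Then $(I-ww^\top)^{\otimes d}$ is the projection onto the kernel of $\mathsf N_w$. With $x=d/N$,

$$\mathrm E\mathsf N_w=xI,\qquad \mathrm E\mathsf N_w^2=xI+\sum_{a\ne a'}\frac{I+S_{aa'}+K_{aa'}}{N(N+2)} .$$

Here $S=\sum_{i,j}e_ie_j^\top\otimes e_je_i^\top$ and $K=\sum_{i,j}e_ie_j^\top\otimes e_ie_j^\top$. Also,

$$0\preceq-\sum_{i<j}\Big\{\sum_a(e_ie_j^\top-e_je_i^\top)_a\Big\}^2=d(N-1)I+\sum_{a\ne a'}(S_{aa'}-K_{aa'}).$$

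Since $S\preceq I$, we obtain $\mathrm E\mathsf N_w^2\preceq(2x+3x^2)I$.

Consider the spectral measure of $\mathsf N_w$ at a unit vector, averaged over $w$. By Cauchy–Schwarz, its mass away from zero is at least $x/(2+3x)$. Thus

$$\mu_N\le\exp\{-\min(d/r,1)/5\}. \tag{9}$$

*Large degrees.* Take $3N$ independent copies $w_l$, and let $T=1-\|\prod_l(I-w_lw_l^\top)\|^2$. Self-adjointness and independence give $\mu_N^{3N}\le\mathrm Ee^{-dT/2}$.

If $T\le t$, some unit vector $v$ has successive projections $v_l$ with $\sum_l|v_l-v_{l-1}|^2\le t$. As $w_l\perp v_l$, this implies $|w_l^\top v|\le u:=\sqrt{3Nt}$ for every $l$. For $u\le1$, a $u$-net of the sphere gives

$$\mathbb P(T\le t)\le(3/u)^N(Cu\sqrt N)^{3N}\le(CN^{5/2}t)^N .$$

The final bound is trivial for $u>1$. Integration gives $\mathrm Ee^{-dT/2}\le N!\,(CN^{5/2}/d)^N$, so

$$\mu_N\le C(r^{7/2}/d)^{1/3}. \tag{10}$$

By (9), the product of the $\mu_N$ is at most $e^{-d/C}$ for $d\le r$, and at most $e^{-h/5}\le Cr^{-32}$ for $r\le d\le r^8$. By (10), it is at most $d^{-h/6}$ for $d\ge r^8$. This proves (8). ∎

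### A.3 Representation by quadratic forms

**Lemma 3.** *For $m\le j\le k\le3m$:*

1. $\mathcal R_kM_j=M_k$ *and* $\mathrm E\langle M_k,\Delta\rangle=\mathrm EF$.
2. $\|M_k\|_{2,2}\le Cn\gamma$.
3. *If $k\ge2m$, then* $\|\langle M_k,\Delta\rangle-\mathcal R_kF\|_2\le C\sqrt n\,\gamma$.
4. $\mathbb P(|M_k|>Cn\gamma)\le Cn^{-1/4}$.

*Proof.* For orthogonal $U_1,U_2$, we have $g_k(U_1X,U_2Y)=U_1g_k(X,Y)U_2^\top$. Hence $M_k$ is invariant under within-group rotations. Gaussian integration by parts gives

$$\mathrm EM_k=\operatorname{sym}\{\Sigma_1^{-1}\mathrm E[X^\top g_kY]\Sigma_2^{-1}\}.$$

By (4), the expectation on the right equals the one in (7). Part 1 follows from (6) and (7).

Put $H_{ij}=\nabla_{\xi_i}\nabla_{\zeta_j}^\top(g_k)_{ij}$. Lemma 2 gives

$$\Big\|\sum_{i,j}H_{ij}\Big\|_{2,2}^2\le r_1r_2\sum_{i,j}\|H_{ij}\|_{2,2}^2\le Cr_1r_2\gamma^2 .$$

This proves part 2.

For part 3, let $\bar D=m^{-1}\sum_{l=m+1}^{2m}D_l$, which is independent of $M_m$. By (6), $\mathcal R_k\langle M_m,\bar D\rangle=\mathcal R_kF$. Thus

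$$\mathcal R_kF-\langle M_k,\Delta\rangle=\mathcal R_k\langle M_m,\bar D-\Delta\rangle .$$

The right side has second moment at most $C\,\mathrm E|M_m|^2/(mb)\le Cn\gamma^2$.

For part 4, let $a=\gamma\sqrt{r_1r_2}$ and $H=a^{-1}\sum_{i,j}H_{ij}$. Define

$$\omega=\min\{1,(\|H\|_F-1)_+\},\qquad U=\omega H/\|H\|_F .$$

Both are Lipschitz functions of $H$ and are symmetric in the rows of each group. Let a superscript $ij$ denote integration over $(\xi_i,\zeta_j)$. Since $\|H\|_{2,1}\le C$, symmetry and the Gaussian Poincaré inequality give

$$\|\omega-\omega^{ij}\|_2+\|U-U^{ij}\|_2\le Cn^{-1/2}.$$

We also have $\sum_{i,j}\|H_{ij}\|_2\le Ca$. Integrating by parts in rows $i$ and $j$,

$$\mathrm E\,\omega^2\|H\|_F=a^{-1}\sum_{i,j}\mathrm E\langle H_{ij},\omega U\rangle=a^{-1}\sum_{i,j}\mathrm E\big[(g_k)_{ij}\,\omega^{ij}\,\xi_i^\top U^{ij}\zeta_j\big]+O(n^{-1/2}).$$

Replacing $\omega^{ij}$ by $\omega$ costs $O(n^{-1/4})$. This follows from Cauchy–Schwarz, using $\|g_k\|_F\le\gamma$, $\|\omega-\omega^{ij}\|_4\le Cn^{-1/4}$ and $\|\xi_i^\top U^{ij}\zeta_j\|_4\le C$. The resulting main term is at most

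$$a^{-1}\gamma\|\omega\|_2\Big(\sum_{i,j}\mathrm E\|U^{ij}\|_F^2\Big)^{1/2}\le\mathrm E\omega^2 .$$

Consequently $\mathbb P(\|H\|_F\ge2)\le\mathrm E[\omega^2(\|H\|_F-1)]\le Cn^{-1/4}$, which proves part 4. ∎

**Lemma 4.** *Let $V_k=\mathcal S_{k+1}\langle M_k,D_{k+1}\rangle$. Then*

$$\sum_{k=2m}^{3m-1}\|V_k-\mathcal R_{k+1}F\|_2^2\le C .$$

*Proof.* By (6), $\mathcal R_{k+1}V_k=\mathcal R_{k+1}F$. Since $\mathcal R_{k+1}$ is an orthogonal projection, it suffices to approximate $V_k$ by any rotation-invariant function.

For a matrix-valued function $A$, define

$$\delta_i^2A=\sum_{u,v}(\xi_{iu}-\partial_{\xi_{iu}})(\xi_{iv}-\partial_{\xi_{iv}})(\Sigma_1^{1/2}A\Sigma_1^{1/2})_{uv}.$$

Define $\delta_j^2$ in the same way for the rows of group 2. If $A$ does not depend on $x_i$, then $\delta_i^2A=\langle A,x_ix_i^\top-\Sigma_1\rangle$.

These operators are adjoints of the diagonal blocks of the Hessian. The Hessian maps Hermite degree $d+2$ to degree $d$ with norm $\sqrt{(d+2)(d+1)}$. Therefore

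$$\Big\|\sum_i\delta_i^2A^{(i)}\Big\|_2^2\le C\sum_i\|A^{(i)}\|_{2,2}^2. \tag{11}$$

Collecting terms by the rows of $Z_{k+1}$ gives

$$V_k=\mathcal S_{k+1}\langle M_k,\Delta\rangle+\frac1{r_1}\sum_i\delta_i^2M^{(i)}-\frac1{r_2}\sum_j\delta_j^2M^{(j)} .$$

Here $M^{(i)}$ is an average of permuted copies of $M_k$ that omit the block containing row $i$, and likewise for $M^{(j)}$.

Replace every copy of $M_k$ by $M_{k+1}$. The result is rotation invariant, because $M_{k+1}$ is invariant and the summed operators commute with row rotations. By (11) and convexity, the squared error is at most

$$C\|\langle M_k-M_{k+1},\Delta\rangle\|_2^2+Cn^{-1}\|M_k-M_{k+1}\|_{2,2}^2 .$$

Since $M_{k+1}=\mathcal R_{k+1}M_k$, Pythagoras' theorem makes both terms telescope in $k$. Their sum is at most

$$C\|\langle M_{2m},\Delta\rangle\|_2^2+Cn^{-1}\|M_{2m}\|_{2,2}^2\le C,$$

by Lemma 3. ∎

### A.4 Truncation

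**Lemma 5.** *Let $W,W_1,\dots,W_m$ be i.i.d., and put $\eta=\mathbb P\{\sum_lc(W_l)^2\le\tau m^2\}$. Then $\eta\,\mathrm Ec(W)^2\le Cm$. If also $\|W\|_3\le C\|W\|_2<\infty$, then*

$$\sqrt\eta\,|\mathrm Ec(W)|\le|\mathrm EW|+Cm^{-1/6}.$$

*Proof.* Put $v=\mathrm Ec(W)^2\le m^{5/3}$. If $v\ge2\tau m$, Chernoff's bound gives $\eta\le\exp(-\tau m^{1/3}/4)$, and both claims follow.

If $v<2\tau m$, the first claim is immediate. For the second, the Paley–Zygmund inequality gives $\mathbb P(|W|\ge\|W\|_2/2)\ge1/C$. Hence $v\ge\min(\|W\|_2^2,m^{5/3})/C$, which forces $\|W\|_2^2\le Cm$ for large $m$. Therefore

$$|\mathrm Ec(W)-\mathrm EW|\le m^{-5/3}\,\mathrm E|W|^3\le Cm^{-1/6}.\qquad∎$$

**Lemma 6.** *For a suitable $\tau=\tau(\varepsilon,\Lambda)$, Condition 2 implies $\mathrm E|J-\bar F|\le Cm^{-1/8}$.*

*Proof.* Fix $k$. By Lemma 3, the event

$$G=\{|M_k|\le C\sqrt n,\ |\langle M_k,\Delta\rangle|\le\sqrt m\}$$

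has probability at least $1-Cm^{-1/4}$.

Given $Z_k$, the $W_{kl}$ are i.i.d. Gaussian quadratic polynomials with mean $\langle M_k,\Delta\rangle$ and variance at most $C|M_k|^2/b$. On $G$, their second moments are at most $Cm$ and their fourth moments are at most $Cm^2$. Choose $\tau$ so that the second moments are at most $\tau m/2$.

On $G$, Chebyshev's inequality gives $I_k=1$ with conditional probability at least $1-C/m$. The conditional probability of any clipping is at most $Cm^3/m^{10/3}$. Thus $J_k$ equals $\bar W_k=m^{-1}\sum_{l=4m+1}^{5m}W_{kl}$ except with probability $Cm^{-1/4}$.

Both variables have bounded second moments, by Lemmas 3 and 5. Hence $\mathrm E|J_k-\bar W_k|\le Cm^{-1/8}$. Finally, $\mathcal S_{5m}\bar W_k=\mathcal S_{5m}V_k$. Average over $k$ and apply Lemma 4. ∎

### A.5 Proof of Proposition 2

Fix a model in $\mathcal H_\kappa$. Put $d_{kl}=I_k\,c(W_{kl})$ for $4m<l\le5m$.

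*Step 1: conditional means.* If $P_1=P_2$, the two blocks of a pair are i.i.d. Then $W_{kl}$ is conditionally symmetric, so $\mathrm E[c(W_{kl})\mid Z_k]=0$.

Otherwise Condition 1 holds and $\Sigma_1=\Sigma_2$. Given $Z_k$, the variable $W_{kl}$ has mean zero. In terms of the independent original error rows $u_i$, it has an orthogonal decomposition

$$\sum_if_i(u_i)+\sum_{i<j}f_{ij}(u_i,u_j),$$

with $f_i$ centered quadratic and $f_{ij}$ bilinear. Condition 1 gives $\|f_i\|_3\le\kappa\|f_i\|_2$. Together with Minkowski's integral inequality, it gives $\|f_{ij}\|_3\le\kappa^2\|f_{ij}\|_2$.

For martingale differences, Burkholder's inequality implies $\|\sum_j\vartheta_j\|_3^2\le C\sum_j\|\vartheta_j\|_3^2$. Applying this first in $j$ and then in $i$ shows that $\|W_{kl}\|_3\le C\|W_{kl}\|_2$, conditionally on $Z_k$.

In both cases, Lemma 5 now yields

$$\mathrm Ed_{kl}^2\le Cm,\qquad \mathrm E\big|\mathrm E[d_{kl}\mid\text{all blocks outside pair }l]\big|\le Cm^{-1/6},\qquad \mathrm EJ^2\le C. \tag{12}$$

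*Step 2: stability of $\lambda(B)$.* Fix the data. Write $R=\min\{1,|J-\bar F|\}$. Then $B$ is the average of $R$ over subsamples that omit $m$ blocks from each group of $Z_{6m}$.

Let $\iota_l$ indicate that both blocks of pair $l$ are omitted. Its probability is

$$\pi_0=\prod_{s=1}^2\frac{m}{m_s+6m}\ge1/C .$$

Let $B_l$ be the average of $R$ given $\iota_l=1$. It does not depend on pair $l$, and $B_l\le B/\pi_0$.

The $\iota_l$ are increasing functions of disjoint sets of indicators from sampling without replacement. They are therefore negatively associated (Joag-Dev and Proschan, 1983). Separating positive and negative coefficients by Cauchy–Schwarz and using Hoeffding's lemma gives

$$\mathrm E\exp\sum_la_l(\iota_l-\pi_0)\le\exp(|a|^2/4).$$

Suppose $B>0$, and tilt the subsampling distribution by $R/B$. The tilted distribution has relative entropy at most $\log(1/B)$, and under it $\iota_l$ has mean $\pi_0B_l/B$. The entropy variational inequality, optimized over $a$, gives

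$$\sum_l(B_l/B-1)^2\le\pi_0^{-2}\log(1/B). \tag{13}$$

If $B\le\pi_0e^{-2L}$, then $\lambda(B)=\lambda(B_l)=1$ for every $l$. Otherwise the right side of (13) is at most $CL$, so at most $CL$ indices have $B_l<B/2$. The remaining indices satisfy

$$|\lambda(B)-\lambda(B_l)|\le L^{-1}|\log(B_l/B)|\le2L^{-1}|B_l/B-1| ,$$

and the sum of the squares of these differences is at most $C/L$.

*Step 3: the level.* Since $B$ is symmetric in the blocks, $\mathrm E[\lambda(B)J]$ is the average over $k$ of $m^{-1}\sum_l\mathrm E[\lambda(B)d_{kl}]$. By (12), $|\mathrm E[\lambda(B_l)d_{kl}]|\le Cm^{-1/6}$. By Step 2 and $|d_{kl}|\le m^{5/6}$,

$$\frac1m\sum_l\mathrm E\big[|\lambda(B)-\lambda(B_l)|\,|d_{kl}|\big]\le\frac{C}{m\sqrt L}\Big(\sum_l\mathrm Ed_{kl}^2\Big)^{1/2}+CLm^{-1/6}\le\frac C{\sqrt L}.$$

Thus $|\mathrm E[\lambda(B)J]|\le C/\sqrt L$.

Symmetry also gives $\mathrm E[\lambda(B)R]=\mathrm E[\lambda(B)B]\le e^{-L}$. Since $|J-\bar F|=R\max\{1,|J-\bar F|\}$, Cauchy–Schwarz and (12) imply

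$$\mathrm E[\lambda(B)|J-\bar F|]\le Ce^{-L/2}.$$

Finally, $\bar\varphi\le\alpha+\bar F$, so

$$\mathrm E\psi_m\le\alpha+\mathrm E[\lambda(B)\bar F]\le\alpha+C/\sqrt L.\qquad∎$$

### A.6 Proof of Theorem 1

Under Condition 2, within-group rotations and block permutations preserve the law of the data. Hence $\mathrm E\bar\varphi=\mathrm E\varphi$. By Lemma 6 and Markov's inequality,

$$0\le\mathrm E\varphi-\mathrm E\psi_m\le\mathbb P(B>e^{-2L})\le Cm^{-1/16}.$$

Let $\eta_m=C/\sqrt{\log m}$ be the error in Proposition 2, and set $\psi=\alpha\psi_m/(\alpha+\eta_m)$. This test has level $\alpha$ on $\mathcal H_\kappa$. Its power differs from that of $\varphi$ by at most $Cm^{-1/16}+\eta_m/\alpha$. Choose $m$ so that this is at most $\varepsilon$, and take $C_*=C_0(\varepsilon,m)$. ∎

### A.7 Proof of Theorem 2

We first improve $\gamma$ when $\alpha$ is small. On an orbit with Haar probability measure $\mu$, every measurable set $A$ satisfies

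$$\Big|\int_AF\,d\mu\Big|\le\min\{\alpha,\mu(A),1-\mu(A)\}.$$

By Bakry and Ledoux (1996), the perimeter of $A$ is at least $\sqrt\rho\,\mathcal I(\mu(A))$, where $\mathcal I=\Phi'\circ\Phi^{-1}$ is the Gaussian isoperimetric function. This function is concave and symmetric about $1/2$, and $\mathcal I(\alpha)\ge\alpha z_\alpha$. The perimeter is therefore at least $z_\alpha\sqrt\rho\,|\int_AF\,d\mu|$.

Apply the coarea formula and integrate over orbits. For every linear combination $f$ of two-sample Gaussian densities, we get

$$\Big|\int Ff\,dZ\Big|\le\frac1{z_\alpha\sqrt\rho}\int\big\|(\partial_{i,n_1+j}f)_{ij}\big\|_F\,dZ .$$

The Hahn–Banach theorem and $L^1$–$L^\infty$ duality supply a Borel $g$ satisfying (7) with $\|g\|_F\le1/(z_\alpha\sqrt\rho)$.

Lemmas 2 and 3 use only (7) and the bound on $g$. Apply them with this $g$, a fixed large $m$, and $M=M_{2m}$. Part 2 of Lemma 3 gives the moment bound, and part 3 gives

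$$\|\langle M,\Delta\rangle-\mathcal R_{2m}F\|_2\le C/z_\alpha .$$

The variable $1-\mathcal R_{2m}F$ is nonnegative and has mean at most $\alpha+\beta$. Markov's and Chebyshev's inequalities, each at threshold $1/4$, complete the proof. ∎

### A.8 Proof of Proposition 1

Let the observations be $a_iG_i$, with $G_i$ independent $\mathcal N(0,I_p)$. Take $a_i=1$ in group 1. In group 2, let the $a_i^2$ be independent and uniform on $\{1/2,3/2\}$. Both covariances equal $I$. Conditional Gaussian hypercontractivity gives Condition 1 with $\kappa=3$. Call a row *heavy* if $a_i^2=3/2$.

For any labelling, let $\Pi_s$ be the centering projection on the rows labelled $s$. Put

$$A=\operatorname{diag}(a)(\Pi_1-\Pi_2)\operatorname{diag}(a),\qquad \Omega=GG^\top/p .$$

Then $(n_1-1)T_1/p=\|\Omega^{1/2}A\Omega^{1/2}\|$.

If some label has at least two heavy rows, then $\|A\|=3/2$. The eigenspaces for $\pm3/2$ are the spaces $\mathcal V_s$ of zero-sum vectors supported on the heavy rows labelled $s$.

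For fixed $n$ and $p\to\infty$, $\sqrt p(\Omega-I)$ converges in law to a Gaussian orthogonal ensemble matrix $\mathsf W$ with unit off-diagonal variances. First-order eigenvalue perturbation gives, jointly over these labellings,

$$\sqrt p\,\Big\{\frac{2(n_1-1)T_1}{3p}-1\Big\}\xrightarrow{d}\max_s\lambda_{\max}(\mathsf W|_{\mathcal V_s}).$$

For the true labels, $\dim\mathcal V_2$ concentrates at $n/4$. For random labels, both dimensions concentrate at $n/8$. In dimension $r$, the largest eigenvalue has mean $(2+o(1))\sqrt r$ and Gaussian concentration. The limit therefore exceeds $0.9\sqrt n$ for the true labels and is below $0.8\sqrt n$ for random labels, except with exponentially small probability.

For sufficiently large $p_n$, the permutation p-value $p_1$ of $T_1$ consequently satisfies $\mathrm Ep_1\le e^{-n/C}$. RACT combines at most $n$ norms, including $T_1$, and chooses them without using the labels. By a union bound, its minimum p-value version has p-value at most $np_1$. Both p-values tend to zero in probability. ∎

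### A.9 Proof of Proposition 3

Put $t=n^{-2}$. Since $pt\gg\sqrt{p\log n}$, every squared norm in group 1 exceeds every squared norm in group 2, with probability tending to one. The permutation test based on $\sum_i|x_i|^2-\sum_j|y_j|^2$ is therefore consistent.

Now take

$$P_1=\mathcal N(0,(1+t)I),\qquad P_2=(1-t)\,\mathcal N(0,I)+t\,\mathcal N(0,2I).$$

Both laws have covariance $(1+t)I$ and satisfy the stated sub-Gaussian bound. With at most $2n$ observations per group, this null is within total variation distance $2nt=2/n$ of the Gaussian alternative. ∎
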